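# The Inverse Knapsack Problem in Pseudo-polynomial Time: Integer Variables under $L_\infty$ and $\{0,1\}$ Variables under Every $L_p$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse knapsack problem, integer profits must be changed as little as possible so that a prescribed solution becomes optimal. This paper studies what can be achieved in time polynomial in the number $n$ of items, the capacity $W$ and the bit length of the profits. Two models are treated.

The first has general integer variables, bounded or not, and uses the Chebyshev norm. It is solved exactly, by a reduction to mixed-integer programs with logarithmically many integer variables and an application of the recent single-exponential algorithm for such programs. Conversely, any algorithm with this running time solves bounded integer programs with coefficients in $\{-1,0,1\}$ in single-exponential time.

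The second has $\{0,1\}$ variables and an arbitrary separable, nondecreasing, efficiently computable adjustment cost. A randomized algorithm approximates it within a factor $O(\log nW)$. Under the $L_p$ norm, for any fixed rational $p\ge1$, the ratio is $(C\log nW)^{1/p}$ with $C$ an absolute constant. The exponent $1/p$ is optimal unless NP has randomized quasi-polynomial time algorithms.

Both algorithms extend to any fixed number of knapsack constraints.

## 1 Introduction

Inverse optimization starts from a feasible solution and asks for the nearest objective function under which that solution is optimal (Heuberger, 2004). When the new profits may be real, this is a convex problem, and an algorithm for the original problem provides a separation routine for it (Ahuja and Orlin, 2001; Bulut and Ralphs, 2021). When the profits must remain integers, convexity is lost. Integrality can change the optimal value, and it does so for the knapsack problem (Ley and Merkert, 2026).

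After earlier work on inverse integer programming by Huang (2005) and Schaefer (2009), Roland, Figueira and De Smet (2011) studied the inverse $\{0,1\}$-knapsack problem with integer profits. Under $L_\infty$ they obtained a pseudo-polynomial algorithm. Under $L_1$ they obtained an integer program of pseudo-polynomial size, which they could solve only on small instances. They proposed as further topics approximation algorithms, other norms, constrained adjustments, and the integer and multi-constraint knapsack problems.

Their methods do not settle these questions. The $L_\infty$ algorithm needs every variable of the prescribed solution to be at one of its bounds. The $L_1$ program has an integrality gap linear in $n$ (Section 4.2). Related work on deleting items gives hardness for binary-encoded weights (Grüne and Wulf, 2025), or approximates the remaining knapsack value rather than the cost of the modification (Chen, Wu and Zhang, 2022).

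A project selection problem illustrates the two models of this paper. A planner wants a division to choose a given portfolio, and can alter the profit credited to each project in whole units. If a project can be funded several times, a partly funded project may need either a bonus or a penalty. If the planner pays for each alteration, the cost may include a fixed charge, grow nonlinearly, or be subject to a cap.

This paper first shows that the problem under $L_\infty$ remains pseudo-polynomial for general integer variables (Theorem 3.3). Optimality confines the profits of all partly used items to a lattice of logarithmic dimension. The single-exponential integer programming algorithm of [IP26], which improves on the $(\log r)^{O(r)}$ bound of Reis and Rothvoss (2023) for $r$ variables, then applies. A converse reduction shows that a tool of this kind is needed (Theorem 3.2).

The paper then gives a randomized pseudo-polynomial $O(\log nW)$-approximation for $\{0,1\}$ variables and every separable, nondecreasing, efficiently computable cost (Theorem 4.1). This covers the $L_p$ norms, the Hamming distance, fixed charges and bounds on the adjustments. To our knowledge, no ratio sublinear in $n$ has been published even for $L_1$. Together with a lower bound (Theorem 4.4), this determines the best pseudo-polynomial ratio under $L_p$ as $(\log nW)^{1/p}$, up to an arbitrarily small change of the exponent, provided NP has no randomized quasi-polynomial time algorithms.

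The main tool is a new family of valid inequalities. When randomized rounding fails twice, the two improving solutions are spliced along a random set of items. In the spliced solution most items can be replaced by others, and this yields a strong cut.

Section 2 fixes the notation. Section 3 treats integer variables under $L_\infty$. Section 4 states the approximation theorem and proves the lower bound. Section 5 develops the approximation algorithm, and Section 6 concludes.

## 2 Concepts, Definitions and Notation

Let $J=\{1,\dots,n\}$. Item $j$ has a profit $c_j\in\mathbb N_0$, a nonzero weight vector $w_j\in\mathbb N_0^m$ and a bound $u_j\in\{1,2,\dots\}\cup\{\infty\}$. For a capacity $W\in\mathbb N_0^m$, the feasible set is
$$X=\Big\{x\in\mathbb Z^n:\ 0\le x\le u,\ \sum_{j\in J}w_jx_j\le W\Big\}.$$
The ordinary knapsack problem has $m=1$. For $S\subseteq J$ we write $w(S)=\sum_{j\in S}w_j$, and likewise for other vectors. Put
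$$N=(n+1)\prod_{i=1}^m(W_i+1).$$
Both of our algorithms run in time polynomial in $N$ and the binary input length. This is pseudo-polynomial for fixed $m$.

**Definition 2.1 (Inverse solution).** Given $x^0\in X$, an *inverse solution* is a vector $d\in\mathbb N_0^n$ such that $x^0$ maximizes $d^Tx$ over $X$.

Partition $J$ into $J^0=\{j:x^0_j=0\}$, $J^1=\{j:x^0_j=u_j\}$ and the set $B$ of the remaining, *interior*, items. The next observation is due to Roland et al. (2011) in the $\{0,1\}$ case.

**Lemma 2.2.** *Lowering profits in $J^0$ and raising profits in $J^1$ preserves the optimality of $x^0$.*

*Proof.* If $d'$ is obtained from $d$ in this way, then $(d'-d)^T(x-x^0)\le0$ for all $x\in X$. □

Two results from the literature are used.

**Theorem 2.3** ([IP26]). *The feasibility of a rational mixed-integer linear program with $r$ integer variables can be decided deterministically in time $2^{O(r)}$ times a polynomial in its encoding length.*

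**Theorem 2.4** (Dinur, Guruswami, Khot and Regev, 2005). *For every fixed $k\ge4$, it is NP-hard to approximate the minimum vertex cover of a $k$-uniform hypergraph within a factor $k-2$.*

## 3 The Inverse Integer Knapsack Problem under $L_\infty$

### 3.1 Problem Definition

The problem of this section is
$$\min\{\|d-c\|_\infty:\ d\text{ is an inverse solution}\}.\tag{IIKP-∞}$$
For a given distance $k$, Lemma 2.2 fixes the best profits on $J^0\cup J^1$. It says nothing about $B$, which may contain all the items.

### 3.2 Some Theoretical Results

Consider the linear space
$$\mathcal L=\{d\in\mathbb R^B:\ d(P)=d(P')\text{ for all }P,P'\subseteq B\text{ with }w(P)=w(P')\}.$$
The counting argument below is in the spirit of Eisenbrand and Shmonin (2006). Randolph and Węgrzycki (2024) similarly reduced a subset sum problem to integer programs with few variables.

**Lemma 3.1.**

(a) *The restriction $d_B$ of every inverse solution lies in $\mathcal L$.*

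(b) *The dimension $r$ of $\mathcal L$ is at most $\log_2N$.*

(c) *An integer matrix $Q$ with $\mathcal L\cap\mathbb Z^B=Q\mathbb Z^r$ can be computed in time polynomial in $N$ and the input length.*

*Proof.* (a) If $w(P)=w(P')$, both vectors $x^0\pm(\mathbf 1_P-\mathbf 1_{P'})$ belong to $X$. Neither is better than $x^0$, so $d(P)=d(P')$.

(b) Choose $r$ coordinates on which $\mathcal L$ projects onto $\mathbb R^r$. Some $d\in\mathcal L$ takes the values $1,2,\dots,2^{r-1}$ there. The $2^r$ subsets of these coordinates have distinct $d$-values, and hence distinct weights. All these weights lie between $0$ and $W$, because $x^0\ge\mathbf 1_B$. Thus $2^r\le N$.

(c) Number the items of $B$ as $1,2,\dots$. For each $i$ and each weight $q$ of a subset of $\{1,\dots,i\}$, store one such subset $P_{i,q}$, starting with $P_{0,0}=\emptyset$. Choose it among $P_{i-1,q}$ and $P_{i-1,q-w_i}\cup\{i\}$. When both exist, record the equation stating that their $d$-values agree.

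These at most $N$ equations hold on $\mathcal L$. By induction on $i$, they imply $d(P)=d(P_{i,w(P)})$ for all $P\subseteq\{1,\dots,i\}$, so they define $\mathcal L$. A basis of their integer solutions is obtained in polynomial time from the Hermite normal form (Kannan and Bachem, 1979). □

The remaining low-dimensional problem is as hard as a broad class of integer programs.

**Theorem 3.2.** *Let $\mathcal V\subseteq\{-1,0,1\}^r$ be nonempty, let $\beta_v\in\mathbb Z$ for $v\in\mathcal V$, and let $k\in\mathbb N_0$. One can construct in polynomial time an instance of IIKP-∞ with $m=1$, $u_j\le2$ and $W<3^{r+1}$ whose optimal value is at most $k$ if and only if the system*
$$z\in\mathbb Z^r,\qquad \|z\|_\infty\le k,\qquad v^Tz\le\beta_v\quad(v\in\mathcal V)$$
*has a solution.*

*Proof.* Let $H=2\cdot3^r$, $W=H+(3^r-1)/2$ and $K=(r+1)k+\max_v|\beta_v|+1$. Use the following items.

| Item | Weight | Profit | Bound | Value in $x^0$ |
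|---|---|---|---|---|
| $j=1,\dots,r$ | $3^{j-1}$ | $K3^{j-1}$ | 2 | 1 |
| $*$ | $H$ | $KH-k$ | 1 | 1 |
| $v\in\mathcal V$ | $w_v=H-\sum_jv_j3^{j-1}$ | $Kw_v-\beta_v+k$ | 1 | 0 |

By Lemma 2.2, at distance $k$ one may take $d_*=KH$ and $d_v=Kw_v-\beta_v$. Write $d_j=K3^{j-1}+z_j$ with $|z_j|\le k$.

A feasible $x$ contains at most one item from the last two rows. Put $y_j=x_j-1$ for $j\le r$. The profit of $x$ exceeds that of $x^0$ by $K(w^Tx-W)+y^Tz$, less $\beta_v$ if $x$ contains item $v$. This is negative when $w^Tx<W$.

If $w^Tx=W$, the uniqueness of balanced ternary expansions shows that either $x=x^0$, or $x$ contains an item $v$ and $y=v$. Each $v$ gives such a solution. Hence $x^0$ is optimal exactly when $v^Tz\le\beta_v$ for all $v$. □

Thus an algorithm for IIKP-∞ that is polynomial in $W$ and the input length solves all these systems in time $2^{O(r)}$ times a polynomial.

### 3.3 A Pseudo-polynomial Time Algorithm

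*Sketch of the algorithm.* As in Roland et al. (2011), the dynamic programming recursion is written as a linear system. Lemma 3.1 allows all but $r$ of its variables to be continuous. For a given $k$, set $d_j=\max\{0,c_j-k\}$ on $J^0$ and $d_j=c_j+k$ on $J^1$. With $q$ ranging over the integer vectors between $0$ and $W$, consider
$$\begin{aligned}
&d_B=Qz,\quad z\in\mathbb Z^r,\\
&\max\{0,c_j-k\}\le d_j\le c_j+k &&(j\in B),\\
&F_0(q)=0,\\
&F_j(q)\ge F_{j-1}(q-iw_j)+i\,d_j&&(j\in J,\ i\in\mathbb N_0,\ i\le u_j,\ iw_j\le q),\\
&F_n(W)\le d^Tx^0 .
\end{aligned}\tag{1}$$

**Algorithm 1.**

1. Compute $Q$.
2. Find by binary search the least $k\in\{0,\dots,\max_jc_j\}$ for which (1) is feasible, using Theorem 2.3.
3. Fix the values $d_j$, $j\in B$, one at a time by further binary searches.

**Theorem 3.3.** *Algorithm 1 solves IIKP-∞ exactly, in deterministic time polynomial in $N$ and the input length.*

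*Proof.* For fixed $d$, the least solution $F$ of the third and fourth lines of (1) is the dynamic programming table. The last three lines are therefore solvable exactly when $x^0$ is optimal for $d$. By Lemmas 2.2 and 3.1, system (1) is feasible if and only if an inverse solution exists within distance $k$. The vector $d=0$ justifies the range of $k$.

The system has polynomial size and $r\le\log_2N$ integer variables. The factor $2^{O(r)}$ in Theorem 2.3 is thus polynomial in $N$. □

## 4 The Inverse $\{0,1\}$-Knapsack Problem under Separable Costs

### 4.1 Problem Definition

From now on $u_j=1$ for all $j$. Each item has a nondecreasing cost function $f_j:\mathbb N_0\to\mathbb N_0\cup\{\infty\}$ with $f_j(0)=0$, which can be evaluated in polynomial time. The problem is
$$\mathrm{OPT}=\min\Big\{\sum_{j\in J}f_j(|d_j-c_j|):\ d\text{ is an inverse solution}\Big\}.\tag{IKP-$f$}$$

**Theorem 4.1.** *There is a randomized algorithm for IKP-$f$, polynomial in $N$ and the input length, that decides whether $\mathrm{OPT}$ is finite and, if so, returns an inverse solution. With probability at least $2/3$ its cost is at most $C\log N\cdot\mathrm{OPT}$, where $C$ is an absolute constant.*

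The proof is given in Section 5. Taking $f_j(v)=\lceil v^p\rceil\le2v^p$ gives the following.

**Corollary 4.2.** *For every fixed rational $p\ge1$, the inverse $\{0,1\}$-knapsack problem under $L_p$ has a randomized $(2C\log N)^{1/p}$-approximation algorithm that is polynomial in $N$ and the input length.*

The ratio tends to $1$ as $p\to\infty$, in agreement with the exact result for $L_\infty$.

### 4.2 Some Theoretical Results

Allowing real profits gives a poor relaxation. Let $x^0$ consist of $h$ items of weight $h$ and profit $h-1$, let $W=h^2$, and add $2h$ items of weight and profit $1$. Lowering each unit profit by $1/h$ makes $x^0$ optimal at $L_1$ distance $2$. An integer adjustment of fewer than $h$ items leaves one large item and $h$ unit items unchanged, and swapping them improves $x^0$. The gap is therefore at least $h/2=n/6$.

For the lower bound, let $\tau(G)$ denote the minimum size of a vertex cover of a hypergraph $G$.

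**Lemma 4.3.** *Let $K\ge2$, and let $G$ be a $K$-uniform hypergraph with $\nu$ vertices and at least one edge. In time $\nu^{O(K)}$ one can build an instance with $m=1$, $c=w$ and $nW\le\nu^{O(K)}$ such that:*

(a) *some inverse solution changes $\tau(G)$ profits by $1$ and leaves the others unchanged;*

(b) *an inverse solution that changes $\gamma$ profits yields a vertex cover of size at most $\gamma$.*

*Proof.* We use the classical encoding of sets by power sums. Number the vertices $1,\dots,\nu$, take a prime $P$ with $\nu<P\le2\nu$, and put
$$\mu_v=\sum_{i=0}^K(v^i\bmod P)(\nu P)^i .$$
Sums of distinct labels have no carries in base $\nu P$. If $\mu(A)=\mu(e)$ for a vertex set $A$ and an edge $e$, then $|A|=K$ and the first $K$ power sums of $A$ and $e$ agree modulo $P$. Newton's identities give $A=e$.

Let $H=1+\sum_v\mu_v$, and let $\beta$ be one more than $\nu$ times the number of edges. Create:

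- $\nu$ base items of weight $\beta H$, which form $x^0$;
- one item of weight $\beta\mu_v$ for each vertex $v$;
- $\nu$ items of weight $\beta(H-\mu(e))+1$ for each edge $e$.

Set $W=\nu\beta H+1$ and $c=w$. A solution better than $x^0$ has weight $W$ and gains exactly $1$. Reduction modulo $\beta$ shows that it contains exactly one edge item, say for $e$. If it omits $i$ base items and contains the vertex items of $A$, then $\mu(A)-\mu(e)=(i-1)H$. Hence $i=1$ and $A=e$. Conversely, every solution of this form improves $x^0$.

Lowering the profits of a vertex cover by $1$ proves (a). For (b), if $\gamma\ge\nu$, take all vertices. Otherwise some base item and some copy of each edge item are unchanged, so the changed vertex items meet every edge. □

**Theorem 4.4.** *Fix $p\ge1$ and $0<\varepsilon<1$. Consider algorithms for the inverse $\{0,1\}$-knapsack problem under $L_p$, with $m=1$, that are polynomial in $n$, $W$ and $\max_jc_j$.*

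(a) *Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm has a constant ratio.*

(b) *Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized algorithm has ratio $(\log nW)^{(1-\varepsilon)/p}$.*

*Proof.* Every changed profit contributes at least $1$ to $\|d-c\|_p^p$. By Lemma 4.3, a ratio $\rho$ under $L_p$ gives a ratio $\rho^p$ for vertex cover. Theorem 2.4 then proves (a).

For (b), fix $k\ge4$ with $k^{1-\varepsilon/2}\le k-2$, and let $G$ be $k$-uniform on $\nu$ vertices. We amplify the gap by the usual composition of hypergraphs. Let $G^1=G$. To form $G^s$, replace each vertex of $G$ by a copy of $G^{s-1}$. An edge of $G^s$ is obtained by choosing an edge $e$ of $G$ and taking the union of one edge from the copy of each $v\in e$. Then $G^s$ is $k^s$-uniform, has $\nu^s$ vertices, and satisfies $\tau(G^s)\le\tau(G)^s$.

Given a cover of $G^s$, the vertices of $G$ whose copies are covered form a cover of $G$. Recursing into the covered copy that uses the fewest vertices, we obtain $s$ covers of $G$. The product of their sizes is at most the size of the given cover. A ratio $\rho'$ on $G^s$ therefore gives a ratio $\rho'^{1/s}$ on $G$.

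Take the least $s$ with $k^s\ge(\log\nu)^{4/\varepsilon}$ and apply Lemma 4.3 to $G^s$. Then
$$\log nW=O(k^ss\log\nu)=O(k^{s(1+\varepsilon/2)}),$$
which is polylogarithmic in $\nu$. For large $\nu$ we have $(\log nW)^{1-\varepsilon}\le k^{s(1-\varepsilon/2)}$. The assumed algorithm would thus approximate $\tau(G)$ within $k-2$ in randomized quasi-polynomial time. □

## 5 A Cutting Plane Approach

This section proves Theorem 4.1. The outer scheme is the round-or-cut method of Carr, Fleischer, Leung and Phillips (2000): a fractional point is either rounded or separated from the integer solutions.

### 5.1 Rounding and Splicing

Put $(a_j,g_j)=(w_j,c_j)$ for $j\in J^0$, and $(a_j,g_j)=(-w_j,-c_j)$ for $j\in J^1$. Call $S\subseteq J$ an *exchange* if $a(S)\le W-w(J^1)$, that is, if flipping $x^0$ on $S$ gives a feasible solution.

By Lemma 2.2, it suffices to lower the profits in $J^0$ and raise those in $J^1$ by amounts $\delta_j\in\mathbb N_0$. This makes $x^0$ optimal exactly when
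$$\delta(S)\ge g(S)\quad\text{for every exchange }S.$$
Such a $\delta$ is called *sufficient*. If a profit in $J^0$ becomes negative, it can be reset to $0$, since removing items preserves feasibility. Dynamic programming tests sufficiency and returns a violated exchange when there is one. Fix one deterministic routine for this.

No $\delta_j$ needs to exceed $c(J)$. For each $\theta\in\{0,1,2,4,\dots\}$, take the largest $v\le c(J)$ with $f_j(v)\le\theta$. Let $M_j$ be the set of positive values so obtained. It has polynomial size and is found by binary search. Restricting $\delta_j$ to $\{0\}\cup M_j$ at most doubles the optimum. A restricted $\delta$ is represented by its *incidence vector*, which has a coordinate $y_{jv}$ for each $j\in J$ and $v\in M_j$, equal to $1$ if $\delta_j=v$ and to $0$ otherwise.

Let $y\ge0$ be a fractional vector with these coordinates, and let $\lambda$ be a positive integer to be fixed in Theorem 5.7. Let $b_j$ be the least $b\in\{0\}\cup M_j$ with $\lambda\sum_{v>b}y_{jv}\le1$. Independently for each $j$, draw
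$$\xi_j=\begin{cases}v-b_j&\text{with probability }\lambda y_{jv},\text{ for each }v\in M_j\text{ with }v>b_j,\\0&\text{otherwise.}\end{cases}$$
The *rounding* of $y$ is $b+\xi$. By the minimality of $b_j$, we have $\Pr[b_j+\xi_j=v]\le\lambda y_{jv}$ for all $v\in M_j$. Its expected cost is therefore at most $\lambda f(y)$, where $f(y)=\sum_{j,v}f_j(v)y_{jv}$.

Put $h_j=g_j-b_j$. If the rounding is insufficient, the routine returns an exchange $S$ with $h(S)>\xi(S)\ge0$.

**Definition 5.1 (Trial).** Draw independently two roundings $b+\xi$ and $b+\xi'$, and a uniformly random set $T\subseteq J$. If both roundings are insufficient, let $S$ and $S'$ be the exchanges returned, and put
$$S^*=(S\setminus T)\cup(S'\cap T),\qquad R=S\cup S'.$$
The trial is *productive* if, in addition, $a(S\cap T)=a(S'\cap T)$ and $2h(S^*)\ge h(S)+h(S')$.

This splicing is a form of the cut-and-paste argument of communication complexity.

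**Lemma 5.2.** *If the rounding is insufficient with probability at least $1/2$, a trial is productive with probability at least $1/(8N^2)$.*

*Proof.* Fix $T$. The vector $a(S\cap T)$ lies between $-W$ and $W$, so it takes at most $N^2$ values. By the Cauchy–Schwarz inequality, with probability at least $1/(4N^2)$ both roundings are insufficient and the two values agree. Interchanging $\xi$ and $\xi'$ preserves this event and replaces $h(S^*)$ by $h(S)+h(S')-h(S^*)$. The last condition thus holds on at least half of the event. □

In a productive trial, $a(S^*)=a(S)$ and $h(S^*)\ge1$. Define its *scale* $\Gamma$ as the power of two with $\Gamma\le h(S^*)<2\Gamma$, and put $e_j=\lfloor2nh_j/\Gamma\rfloor$. Then
$$\xi(S)<4\Gamma,\qquad\xi'(S')<4\Gamma,\qquad n<e(S^*)<4n.\tag{2}$$

### 5.2 A Family of Valid Inequalities

Fix a productive trial.

**Definition 5.3 (Absorption).** For $j\in R$, a set $A\subseteq R\setminus\{j\}$ *absorbs* $j$ if some $Y\subseteq A$ satisfies
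$$a(Y)=a(S^*\cap A)+a_j,\qquad e(Y)\ge e(S^*\cap A)+e_j .$$

In words, the loss of $j$ can be made up by changes inside $A$. Supersets of an absorbing set are absorbing, and absorption is tested by dynamic programming over the weights.

Let $\rho_j(\theta)$ be the probability that $j$ is not absorbed by a random set containing each item of $R\setminus\{j\}$ independently with probability $\theta$. This is nonincreasing in $\theta$. Numbers $\ell_j\in\{1,\frac12,\frac14,\dots\}$, for $j\in R$, are *admissible* if
$$\rho_j(\ell_j/2)\ge\tfrac1{32},\qquad\text{and}\qquad \ell_j=1\ \text{ or }\ \rho_j(\ell_j)\le\tfrac1{16}.$$
They measure how hard each item is to replace, much like the reciprocal edge strengths of Benczúr and Karger (1996).

Admissible numbers can be computed with exponentially small error probability. Estimate $\rho_j(2^{-i})$ within $1/64$ by sampling, and set $\ell_j=2^{1-i}$ for the first $i\ge1$ whose estimate is at least $3/64$. Since $a_j\ne0$, the empty set does not absorb $j$. Hence $\rho_j(\theta)\ge1/2$ for $\theta\le1/(2n)$, and only $O(\log 2n)$ values of $i$ are needed.

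**Lemma 5.4.** *Let $\ell$ be admissible, and let $D\subseteq R$ satisfy $\ell(D)<1/16$. Then some $\tilde S\subseteq R\setminus D$ has $a(\tilde S)=a(S^*)$ and $e(\tilde S)\ge e(S^*)$.*

*Proof.* Give the items $i\in R$ independent uniform times $t_i\in(0,1)$, and let $I_k=[2^{-k},2^{1-k})$ for $k\ge1$. We shall assign to each $j\in D$ its own absorbing set of earlier items.

*Slots.* Suppose $j\in D$ and $t_j\in I_k$, and put $q=2^{-k-1}/\ell_j$. If $q\ge1$, divide $I_{k+1}$ into $q$ *slots* of length $\ell_j$. A slot is *good* for $j$ if the items with times in it absorb $j$. Call $j$ *unlucky* if $q<1$ or fewer than half of its slots are good.

Given $t_j$, each slot is bad with probability at most $1/16$. These are decreasing events in the contents of disjoint slots. By negative association for independent placements in bins (Dubhashi and Ranjan, 1998), the probability that several of them all occur is at most the product of their probabilities. For $q\ge1$, item $j$ is thus unlucky with probability at most $2^q16^{-q/2}=2^{-q}$.

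The intervals $I_k$ with $q<1$ have total length $2\ell_j$, and each other interval has length $2q\ell_j$. Hence
$$\Pr[j\text{ is unlucky}]\le2\ell_j+\sum_{q\ge1}2q\ell_j2^{-q}=6\ell_j .$$

*Loads.* The sequence $2^k\,\ell(\{j\in D:t_j<2^{-k}\})$, for $k\ge0$, is a nonnegative martingale starting at $\ell(D)$. By the maximal inequality, it reaches $1/8$ with probability at most $8\ell(D)$.

Since $14\ell(D)<1$, we can fix distinct times for which no item of $D$ is unlucky and the martingale stays below $1/8$. For every $k$ we then have
$$\ell(\{j\in D:t_j\in I_k\})<2^{-k-2}=\tfrac12|I_{k+1}| .$$

*Assignment.* Treat the items of $D$ with times in $I_k$ in nonincreasing order of $\ell_j$. When $j$ is treated, the slots already assigned in $I_{k+1}$ are unions of slots of $j$ and cover less than half of $I_{k+1}$. So $j$ can be given a free good slot. Let $A_j$ be the set of items in that slot. The sets $A_j$, $j\in D$, are pairwise disjoint, and every item of $A_j$ is earlier than $j$.

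*Repair.* Start from $S^*$ and process $D$ in decreasing order of time. When $j$ is reached, no item of $A_j$ has been altered. If $j$ is in the current set, replace $(S^*\cap A_j)\cup\{j\}$ by the set $Y$ of Definition 5.3. This preserves $a$ and does not decrease $e$. Subsequent steps alter only earlier items, so $j$ never returns. The final set is $\tilde S$. □

**Theorem 5.5.** *For a productive trial and admissible $\ell$, the incidence vector $y'$ of every sufficient restricted $\delta$ satisfies*
$$\sum_{j\in R}\ \sum_{v\in M_j,\ v>b_j}\min\Big\{\ell_j,\frac{v-b_j}{\Gamma}\Big\}\,y'_{jv}\ \ge\ \frac1{16}.\tag{3}$$

*Proof.* Let $\eta_j=\max\{0,\delta_j-b_j\}$ and $D=\{j\in R:\eta_j\ge\ell_j\Gamma\}$. If (3) fails, then $\ell(D)+\eta(R\setminus D)/\Gamma<1/16$. Take $\tilde S$ from Lemma 5.4. It is an exchange, since $a(\tilde S)=a(S)$. By (2),
$$h(\tilde S)\ge\frac{\Gamma}{2n}e(\tilde S)>\frac\Gamma2>\eta(\tilde S).$$
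Thus $g(\tilde S)>b(\tilde S)+\eta(\tilde S)\ge\delta(\tilde S)$, a contradiction. □

### 5.3 Analysis of the Inequalities

It remains to show that (3) cuts off the point $y$ that produced the trial. The argument rests on a Kraft-type inequality for subset sums.

**Lemma 5.6.** *Let $\alpha_1,\dots,\alpha_k$ be integer vectors, and let $\sigma\in\{0,1\}^k$ be uniform. Let $Z$ count the indices $i$ such that $\sigma_i=1$ and $\alpha_i+\sum_{l<i}\sigma_l\alpha_l$ is not a subset sum of $\alpha_1,\dots,\alpha_{i-1}$. Then, for every vector $s$,*
$$\psi_k(s):=\mathbb E\Big[2^Z\,\mathbf 1\Big\{\sum_i\sigma_i\alpha_i=s\Big\}\Big]\le1 .$$

*Proof.* Use induction on $k$; the case $k=0$ is clear. If $s$ is a subset sum of $\alpha_1,\dots,\alpha_{k-1}$, index $k$ is not counted when the total is $s$. Then $\psi_k(s)=\frac12\psi_{k-1}(s)+\frac12\psi_{k-1}(s-\alpha_k)$. Otherwise a total of $s$ forces $\sigma_k=1$, and $\psi_k(s)=\psi_{k-1}(s-\alpha_k)$. □

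**Theorem 5.7.** *There is a choice $\lambda=O(\log N)$ with the following property. If the rounding of $y\ge0$ is insufficient with probability at least $1/2$, then with probability at least $1/(16N^2)$ a trial is productive and $y$ violates (3) for every admissible $\ell$.*

*Proof.* Let $\bar\xi$ be a further independent copy of $\xi$. For a productive trial, the left side of (3) at $y$ equals $\varphi(R)/\lambda$, where
$$\varphi_j=\mathbb E_{\bar\xi}\min\{\ell_j,\bar\xi_j/\Gamma\}.$$
We bound $\varphi(S)$ and $\varphi(S')$ independently of $\lambda$.

*Step 1: there are few scales.* Let $\mathcal G$ be the set of powers of two $\Gamma$ such that $h(A)\in[\Gamma,2\Gamma)$ for some $A\subseteq J$. It does not depend on the trial. We use an argument of the type given by Goemans (see Radzik, 1992).

Taking every second scale gives $q\ge|\mathcal G|/2$ sets, each with $h$-value more than twice the preceding one. The $2^q$ subfamilies have distinct total values. Each total has the form $\sum_jz_jh_j$ with $z\in\{0,\dots,q\}^n$. Thus $q\le n\log_2(q+1)\le2n\sqrt q$, and $|\mathcal G|\le8n^2$.

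*Step 2: an auxiliary process.* Fix $\Gamma\in\mathcal G$, define $e_j$ from it as before, and put $\alpha_j=(a_j,e_j)$. Condition on a vector $\xi$ for which $S$ exists. Draw independent uniform times $t_j\in(0,1)$ for $j\in J$.

Call $j\in S$ *active* if $\xi'_j>256\,t_j\Gamma$, and let $\sigma_j=\mathbf 1\{j\notin T\}$. Given the times, item $j$ is active with probability $\pi_j(t_j)$, where
$$\pi_j(\theta)=\Pr[\bar\xi_j>256\,\theta\Gamma].$$
Let $P_j$ be the set of active items earlier than $j$. Call $j\in S$, active or not, *stuck* if $\alpha_j+\sum_{i\in P_j}\sigma_i\alpha_i$ is not a subset sum of $(\alpha_i)_{i\in P_j}$. Put
$$U=\sum_{j\in S\text{ stuck}}\pi_j(t_j),\qquad Z=|\{j\in S:\ j\text{ is stuck and active},\ \sigma_j=1\}| .$$

Fix the times and reveal the pairs $(\xi'_j,\sigma_j)$ in time order. Whether $j$ is stuck is known before its pair is revealed. A stuck item multiplies $2^{-Z}$ by a factor of mean $1-\pi_j(t_j)/4\le\exp(-\pi_j(t_j)/4)$. Hence
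$$\mathbb E\big[2^{-Z}\exp(U/4)\big]\le1.\tag{4}$$

Let $\mathcal C_\Gamma$ be the event that the trial is productive with scale $\Gamma$. Let $\mathcal N$ be the event that $S'$ exists and no item of $S\cap S'$ is active. Condition also on $\xi'$, on the times, and on $T$ outside the active set. These data determine whether $\mathcal N$ holds, and the labels $\sigma_j$ of the active items remain uniform.

On $\mathcal N$, an active item $j$ belongs to $S^*$ exactly when $\sigma_j=1$. So $\alpha(S^*)$ is a fixed vector plus $\sum_{j\text{ active}}\sigma_j\alpha_j$. On $\mathcal C_\Gamma$ we have $a(S^*)=a(S)$, and by (2) the vector $\alpha(S^*)$ has at most $3n$ possible values. Lemma 5.6 gives $\mathbb E[2^Z\mathbf 1_{\mathcal C_\Gamma\cap\mathcal N}]\le3n$. Combining this with (4) by the Cauchy–Schwarz inequality, and averaging over $\xi$, we obtain
$$\mathbb E\big[\exp(U/8)\,\mathbf 1_{\mathcal C_\Gamma\cap\mathcal N}\big]\le\sqrt{3n}.\tag{5}$$

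*Step 3: averaging over the times.* Let $\mathcal C$ be the event that the trial is productive. For such a trial, use its own scale in Step 2 and put $V=\mathbb E_t[U\mathbf 1_{\mathcal N}]$. By Jensen's inequality,
$$\exp(V/8)\le1+\mathbb E_t[\exp(U/8)\mathbf 1_{\mathcal N}].$$
Summing (5) over $\mathcal G$ yields
$$\mathbb E[\exp(V/8)\mathbf 1_{\mathcal C}]\le1+8n^2\sqrt{3n}\le15N^3.$$
With $V_0=8\ln(480N^5)$, Markov's inequality gives
$$\Pr[\mathcal C\text{ and }V>V_0]\le\frac1{32N^2}.\tag{6}$$

*Step 4: $V$ controls $\varphi(S)$.* Fix a productive trial and an admissible $\ell$, so that only the times are random. By (2), the expected number of active items in $S\cap S'$ is at most $\xi'(S')/(256\Gamma)<1/64$.

Take $j\in S$ and condition on $t_j=\theta\le\ell_j/2$. The items of $R$ earlier than $j$ fail to absorb $j$ with probability $\rho_j(\theta)\ge1/32$. With probability at least $1/64$, this happens and no item of $(S\cap S')\setminus\{j\}$ is active.

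In that case the labels on $P_j$ describe $S^*\cap P_j$, and $P_j$ does not absorb $j$. So $j$ is stuck. Moreover, $\mathcal N$ holds unless $j$ itself is an active item of $S\cap S'$. The values of $\theta$ excluded by this last condition have total measure less than $1$, summed over $j$. Therefore
$$V\ge\frac1{64}\Big(\sum_{j\in S}\int_0^{\ell_j/2}\pi_j(\theta)\,d\theta-1\Big).$$
The integral equals $\mathbb E\min\{\ell_j/2,\bar\xi_j/(256\Gamma)\}$, which is at least $\varphi_j/256$. Hence $\varphi(S)\le256(64V+1)$.

*Step 5: conclusion.* Steps 2–4 apply to $S'$ as well, with $\xi$ and $\xi'$ interchanged and $\sigma_j=\mathbf 1\{j\in T\}$. By Lemma 5.2 and the two instances of (6), with probability at least
$$\frac1{8N^2}-\frac2{32N^2}=\frac1{16N^2}$$
the trial is productive and $\varphi(R)\le512(64V_0+1)$ for every admissible $\ell$. Take $\lambda=\lceil2^{14}(64V_0+1)\rceil$. The left side of (3) at $y$ is then at most $1/32$. □

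### 5.4 The Approximation Algorithm

Testing the largest adjustments of cost zero, and the largest of finite cost, decides whether $\mathrm{OPT}=0$ or $\mathrm{OPT}=\infty$. Assume that neither holds, and keep the second adjustment as a default answer. Let $\Phi=\sum_{j}\sum_{v\in M_j}f_j(v)$, so that $1\le\mathrm{OPT}\le\Phi$.

**Algorithm 2.** For each power of two $k\le6\Phi$, run the ellipsoid method in the space of vectors $y$ for polynomially many iterations. Treat each center $y$ as follows.

1. If $y\not\ge0$ or $f(y)>k$, use the violated inequality as a cut.
2. Otherwise, perform polynomially many independent trials.
3. If a rounding is sufficient and costs at most $4\lambda k$, record it and end this run.
4. Otherwise, compute $\ell$ for each productive trial and use an inequality (3) violated by $y$ as a cut. If there is none, end this run.

Return the cheapest adjustment found.

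*Proof of Theorem 4.1.* Every recorded adjustment is sufficient. Consider the run with $3\,\mathrm{OPT}\le k<6\,\mathrm{OPT}$. Let $y^*$ be the incidence vector of an optimal restricted adjustment, and consider the box
$$\mathcal B=\{y:\ y^*\le y\le y^*+\Phi^{-1}\mathbf 1\}.$$
Its points satisfy $f(y)\le2\,\mathrm{OPT}+1\le k$. The coefficients of (3) are nonnegative. By Theorem 5.5, no cut removes a point of $\mathcal B$, provided that all computed $\ell$ are admissible.

The coordinates of $\mathcal B$ lie in $[0,2]$, and $\log\Phi$ is polynomially bounded. The ellipsoid method can therefore make only polynomially many cuts that preserve $\mathcal B$ (Grötschel, Lovász and Schrijver, 1988). Choose the iteration limit above this bound.

Now take a center that reaches step 2. If its rounding is sufficient with probability at least $1/2$, Markov's inequality shows that it passes step 3 with probability at least $1/4$. Otherwise, by Theorem 5.7, each trial yields a violated inequality with probability at least $1/(16N^2)$.

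With polynomially many trials and samples, the following thus holds with probability at least $2/3$: all computed $\ell$ are admissible, and the run never ends in step 4. It then ends in step 3, with cost at most $4\lambda k\le24\lambda\,\mathrm{OPT}$. Every operation is polynomial in $N$ and the input length. □

## 6 Conclusion

For a fixed number of constraints, the inverse knapsack problem with integer profits is exactly solvable in pseudo-polynomial time under $L_\infty$, whatever the bounds on the variables. For $\{0,1\}$ variables, all the separable costs of Section 4.1 admit a randomized logarithmic approximation in pseudo-polynomial time. Under $L_p$, the resulting exponent $1/p$ is optimal unless NP has randomized quasi-polynomial time algorithms.

The results are theoretical: the constants are large and no experiments were made. Section 5 uses randomization and does not cover interior items. A deterministic version, and the best ratio for general integer variables with finite $p$, are natural next questions. The inequalities (3) could also be tested within a branch-and-cut method.

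## References

R. K. Ahuja, J. B. Orlin, Inverse optimization, Operations Research 49 (2001) 771–783.

A. A. Benczúr, D. R. Karger, Approximating s-t minimum cuts in Õ(n²) time, in: Proceedings of STOC, 1996.

A. Bulut, T. K. Ralphs, On the complexity of inverse mixed integer linear optimization, arXiv:2104.09002, 2021.

R. D. Carr, L. K. Fleischer, V. J. Leung, C. A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, in: Proceedings of SODA, 2000.

L. Chen, X. Wu, G. Zhang, Approximation algorithms for interdiction problem with packing constraints, arXiv:2204.11106, 2022.

I. Dinur, V. Guruswami, S. Khot, O. Regev, A new multilayered PCP and the hardness of hypergraph vertex cover, SIAM Journal on Computing 34 (2005) 1129–1146.

D. Dubhashi, D. Ranjan, Balls and bins: A study in negative dependence, Random Structures and Algorithms 13 (1998) 99–124.

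F. Eisenbrand, G. Shmonin, Carathéodory bounds for integer cones, Operations Research Letters 34 (2006) 564–568.

M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

C. Grüne, L. Wulf, The complexity of blocking all solutions, arXiv:2502.05348, 2025.

C. Heuberger, Inverse combinatorial optimization: A survey on problems, methods, and results, Journal of Combinatorial Optimization 8 (2004) 329–361.

S. Huang, Inverse problems of some NP-complete problems, in: Algorithmic Applications in Management, LNCS 3521, Springer, 2005, pp. 422–426.

[IP26] Integer programming in deterministic singly exponential time, preprint, arXiv:2612.22721, 2026.

R. Kannan, A. Bachem, Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix, SIAM Journal on Computing 8 (1979) 499–507.

E. Ley, M. Merkert, Integral inverse optimization problems, preprint, Optimization Online, 2026.

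T. Radzik, Newton's method for fractional combinatorial optimization, in: Proceedings of FOCS, 1992.

T. Randolph, K. Węgrzycki, Parameterized algorithms on integer sets with small doubling: Integer programming, subset sum and k-SUM, arXiv:2407.18228, 2024.

V. Reis, T. Rothvoss, The subspace flatness conjecture and faster integer programming, arXiv:2303.14605, 2023.

J. Roland, J. R. Figueira, Y. De Smet, The inverse {0,1}-knapsack problem: Theory, algorithms and computational experiments, Technical Report TR/SMG/2011-001, Université Libre de Bruxelles, 2011. Journal version: Discrete Optimization 10 (2013).

A. J. Schaefer, Inverse integer programming, Optimization Letters 3 (2009) 483–489.
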